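\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ML}[1]{\ensuremath{\mathbf{MLKv}^{#1}}}
\newcommand{\Sys}[1]{\ensuremath{\mathbb{SMLKV}^{#1}}}
\newcommand{\Sfive}{\ensuremath{\mathbb{S}5}}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\Dia}{\Diamond}
\newcommand{\Dic}{\Diamond_i^c}
\newcommand{\cnt}[1]{\langle #1\rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Kv}{\mathit{Kv}}

\title{``Knowing value'' logics of higher arity:\\
finite axiomatizability as a normal modal logic stops at four}
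\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu and Wang showed that conditional ``knowing value'' logic is a finitely
axiomatizable normal modal logic, whose binary diamond asks for two accessible
worlds with different values of a constant. We determine how far this theorem
extends when the diamonds may ask for up to $n$ different values, so that one can
say that an agent has narrowed a value down to fewer than $n$ candidates. For
finite $n$, the logic is finitely axiomatizable as a normal modal logic if and
only if $n\le 4$. We give explicit strongly complete systems for $n\le4$ and for
the language with all arities. For finite $n\ge5$, no set of axioms with a bounded
number of proposition letters suffices. A finite system exists again if proofs may
use the diamonds of higher arity, and the least arity which makes this possible is
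$\Theta(n\log n)$. All results hold both over arbitrary models and over
multi-agent S5 models.
\end{abstract}

\section{Introduction}

Besides knowing that something is the case, an agent may know what something is: a
password, a price, the number on a card. Plaza \cite{Plaza} added an operator for
this kind of knowledge to epistemic logic. Wang and Fan \cite{WF13,WF14}
introduced its conditional version $\Kv_i(\phi,c)$, true when the constant $c$
takes at most one value on the $i$-accessible $\phi$-worlds, and axiomatized it
over S5 models. Ding \cite{Ding} gave an axiomatization over arbitrary models and
proved \textsc{Pspace}-completeness there.

Gu and Wang \cite{GW} found a normal modal logic behind this operator. Let
$\Dic(\phi,\psi)$ say that some accessible $\phi$-world and some accessible
$\psi$-world differ on $c$. They proved that this diamond adds no expressive
power, that it can be interpreted by a ternary relation on models without values,
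and that over arbitrary models its logic is obtained by adding three axioms to the
minimal normal system:
\[
\begin{array}{ll}
\ax{SYM} & \Dic(p,q)\to\Dic(q,p)\\
\ax{INCL} & \Dic(p,q)\to\Dia_ip\\
\ax{ATEUC} & \Dic(p,q)\land\Dia_ir\to\Dic(p,r)\lor\Dic(q,r).
\end{array}
\]

Knowledge of a value comes in degrees. An intruder who has reduced a password to
three candidates does not know it, but can still get in. Baltag and Smets
\cite{BS} recently introduced operators saying that an agent or a group can narrow
a value down to at most $N$ candidates, given $\phi$. They prove completeness and
decidability over S5 models for a rich language with equality, a linear order on
values, and terms naming the candidates; the counting operators are defined from
these. Other extensions of knowing value logic also rely on terms and equality
\cite{Baltag,HWang}. These systems do not tell us which axioms govern counting
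when, as in \cite{GW}, values can be neither named nor compared.

The natural language for that purpose, which we call \ML{n}, has the diamonds of
all arities $k\le n$ with the following meaning:
\[
\begin{array}{|lcl|}
\hline
\M,s\vDash\Dic(\phi_1,\dots,\phi_k)&\iff&
\text{$s$ has $i$-successors $t_1,\dots,t_k$ with $\M,t_j\vDash\phi_j$}\\
&&\text{on which $c$ takes pairwise different values.}\\
\hline
\end{array}
\]
Here $2\le n\le\omega$, and \ML{2} is the binary language of \cite{GW}. We ask two
questions.
\begin{enumerate}
\item For which $n$ does the theorem of Gu and Wang survive, in the sense that the
valid formulas form a finitely axiomatizable normal modal logic?
\item Where it fails, can it be restored by letting proofs count further than the
formula to be proved, and how much further must they count?
\end{enumerate}
Both answers start from the following point.

\paragraph{Observation.} \emph{By Hall's marriage theorem, the diamonds of \ML{n}
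record exactly the sizes of unions of sets of values, cut off at $n$. A complete
system must therefore guarantee that a consistent table of truncated sizes comes
from a family of sets.}

\medskip
Our results are as follows. Each holds over arbitrary models and over multi-agent
S5 models. Throughout, axioms are schemas in the agent and the constant, and the
rules are those of normal modal logic.
\begin{itemize}
\item For $n\le4$ we give an explicit finite strongly complete system, and for
$n=\omega$ an explicit infinite one (Theorem~\ref{thm.comp}). In these cases a
list of linear inequalities determines a semantics without values. The case $n=2$
includes the S5 version of the ternary semantics, which was left open in
\cite{GW}.
\item For $5\le n<\omega$ there is no finite axiomatization, and not even one with
a bounded number of proposition letters (Theorem~\ref{thm.five}). There is an
infinite one by Sahlqvist formulas (Proposition~\ref{prop.tab}).
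\item For every finite $n$, some finite sound system in a larger language \ML{m}
is strongly complete for \ML{n}. The least such $m$ lies between
$\frac1{50}n\log_2n$ and $n(\log_2n+2)$ (Theorem~\ref{thm.arity}).
\end{itemize}

Without truncation, the combinatorial problem in the Observation is classical.
Functions giving the sizes of unions are called Boolean polymatroids. They were
characterized by Helgason \cite{Helgason}, and their excluded minors are known
\cite{OW,Matus}. Our case $n=\omega$ rests on Helgason's characterization. The
main work of this paper concerns truncation, which hides the large terms of an
inclusion--exclusion sum. Other borrowed ideas are credited where they are used.

Section~\ref{sec.dia} reduces completeness to a problem on finite families of
sets. Section~\ref{sec.comp} solves that problem for $n\le4$ and $n=\omega$.
Section~\ref{sec.five} proves the negative result, and Section~\ref{sec.ext}
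treats auxiliary diamonds. Section~\ref{sec.disc} lists some open problems.

\section{Counting values with diamonds}\label{sec.dia}

Fix a countably infinite set of proposition letters and non-empty countable sets
$\I$ of agents and $\C$ of constants. For $2\le n\le\omega$ the language \ML{n} is
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\land\phi)\mid\Dia_i\phi\mid
\Dic(\phi_1,\dots,\phi_k)\qquad(2\le k\le n).
\]
Arities are always finite, and we read $\Dic(\phi)$ with one argument as
$\Dia_i\phi$. An \emph{FO model} $\M=\langle S,D,\{\to_i\}_{i\in\I},V,V_\C\rangle$
is a Kripke model together with a set $D$ and a map $V_\C:\C\times S\to D$. It is
\emph{epistemic} if every $\to_i$ is an equivalence relation. Truth is defined as
usual, with the clause displayed in the introduction.

Write $\cnt{k}_i^c\phi$ for $\Dic(\phi,\dots,\phi)$ with $k$ arguments, and let
$\cnt0_i^c\phi$ be $\top$. This formula says that $c$ takes at least $k$ values on
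the accessible $\phi$-worlds. So $\Kv_i(\phi,c)$ is $\neg\cnt2_i^c\phi$, and the
operator of \cite{BS} for a single agent is $\neg\cnt{N+1}_i^c\phi$. We drop $i$
and $c$ from $\cnt k_i^c$ when they are fixed. For letters $p_j$ and sets $A_j$ we
put $p_J=\bigvee_{j\in J}p_j$ and $A_J=\bigcup_{j\in J}A_j$. The size of an
infinite set is counted as $\omega$.

Hall's theorem \cite{Hall} says that sets $A_1,\dots,A_k$ have pairwise distinct
representatives iff $|A_J|\ge|J|$ for all $J$. Applying it to the sets of values
taken on the accessible $p_j$-worlds gives the following.

\begin{proposition}
The formula
\[
\ax{HALL}_k\qquad \Dic(p_1,\dots,p_k)\leftrightarrow
\bigwedge_{\emptyset\ne J\subseteq\{1,\dots,k\}}\cnt{|J|}\,p_J
\]
is valid on all FO models.
\end{proposition}

Thus the unary operators $\cnt k$, $k\le n$, are as expressive as \ML{n}; for
$n=2$ this is the reduction theorem of \cite{GW}. On the other hand, \ML{n+1} is
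strictly more expressive than \ML{n}. Take two models with $n$ and $n+1$ worlds,
universal relations, no true letters, and different values at different worlds.
They agree on \ML{n} and disagree on $\cnt{n+1}\top$.

\begin{definition}
For a set $\Sigma$ of \ML{m} formulas, the \emph{normal system} $\Sigma$ has as
axioms the members of $\Sigma$, the tautologies, and the formulas saying that each
diamond preserves $\bot$ and $\lor$ in each argument. Its rules are modus ponens,
uniform substitution and replacement of equivalents. The system is \emph{finite}
if $\Sigma$ is finite up to the choice of agents and constants. The system
$\Sigma+\Sfive$ has in addition, for all $i$, $c$ and $1\le k\le m$,
\[
p\to\Dia_ip,\qquad p\to\Box_i\Dia_ip,\qquad
\Dia_i\Dic(p_1,\dots,p_k)\to\Dic(p_1,\dots,p_k).
\]
\end{definition}

The normality axioms and the rules are sound for FO models, and the last three
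axioms are sound for epistemic ones. We now turn to models without values.

\begin{definition}
An \emph{$m$-frame} is a Kripke frame $\langle S,\{\to_i\}_{i\in\I}\rangle$ with
relations $sR_i^ct_1\dots t_k$ for $1\le k\le m$, where $sR_i^ct$ means $s\to_it$.
In a model on this frame, $s\Vdash\Dic(\phi_1,\dots,\phi_k)$ iff
$sR_i^ct_1\dots t_k$ for some worlds $t_j\Vdash\phi_j$, not necessarily distinct.
The frame is \emph{epistemic} if each $\to_i$ is an equivalence relation and
$\to_i$-equivalent worlds are $R_i^c$-related to the same tuples. The \emph{rank
function} at $(s,i,c)$ is
\[
\rho(X)=\sup\{k: sR_i^ct_1\dots t_k\text{ for some }t_1,\dots,t_k\in X\},
\qquad\sup\emptyset=0 .
\]
\end{definition}

The function $\rho$ is monotone and bounded by $m$, and $\rho(t)\ge1$ for every
$i$-successor $t$ of $s$. Suppose the frame validates $\ax{HALL}_k$ for $k\le m$.
Identifying the letters in that axiom gives $\cnt kp\to\cnt jp$ for $j\le k$.
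Hence $\cnt kp$ holds at $s$ iff $\rho(V(p))\ge k$. Taking $V(p_j)=\{t_j\}$ now
gives
\begin{equation}\label{eq.H}
sR_i^ct_1\dots t_k\iff\rho(\{t_j:j\in J\})\ge|J|
\text{ for all }J\subseteq\{1,\dots,k\}.\tag{H}
\end{equation}
Condition \eqref{eq.H} implies that $R_i^c$ is closed under taking non-empty
subtuples. In particular, its tuples consist of $i$-successors of $s$.

\begin{definition}
A rank function $\rho$ is \emph{$n$-representable on $T$} if there are sets
$(A_t)_{t\in T}$ such that $\min(n,\rho(X))=\min(n,|A_X|)$ for all finite
$X\subseteq T$. A frame is \emph{$n$-good} if it satisfies \eqref{eq.H} and, for
all $(s,i,c)$, its rank function is $n$-representable on every finite set of
$i$-successors of $s$.
\end{definition}

When constructing a representation we may discard every $t$ with $\rho(t)\ge n$,
since any set of size $n$ will serve as $A_t$.

\begin{lemma}\label{lem.values}
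Let $2\le n\le m\le\omega$ and let $\N$ be a model on an $n$-good $m$-frame. There
are an FO model $\M$ and a map $\pi$ from its worlds onto those of $\N$ such that
$\M,w\vDash\phi$ iff $\N,\pi(w)\Vdash\phi$, for all $w$ and all $\phi\in\ML{n}$.
If the frame is epistemic, $\M$ can be chosen epistemic.
\end{lemma}

\begin{proof}
Fix $(s,i,c)$. We first represent $\rho$ on the set of all $i$-successors of $s$.
Give each successor $t$ with $\rho(t)<n$ the slots $(t,1),\dots,(t,\rho(t))$. We
look for an equivalence relation on the slots such that the sets $A_t$ of classes
of slots of $t$ form a representation. This amounts to a set of propositional
conditions, each involving finitely many slots. Any finitely many of them are
satisfiable by assumption, so all are by compactness. We obtain non-empty sets
$A_t^{s,i,c}$ for all successors $t$. By \eqref{eq.H} and Hall's theorem, for
$k\le n$ and successors $t_1,\dots,t_k$,
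\begin{equation}\label{eq.sdr}
sR_i^ct_1\dots t_k\iff A_{t_1}^{s,i,c},\dots,A_{t_k}^{s,i,c}
\text{ have distinct representatives.}
\end{equation}
After renaming, all these sets lie in one abelian group $D$. Put
$\Pi_t^{s,i}=\prod_{c\in\C}A_t^{s,i,c}\subseteq D^\C$.

In the general case, the worlds of $\M$ are the pairs $(s,g)\in S\times D^\C$, and
\[
(s,g)\to_i(t,h)\iff s\to_it\text{ and }h\in\Pi_t^{s,i}.
\]
In the epistemic case, choose the representations to depend on $s$ only through
its $\to_i$-class. The worlds are the triples $(s,g,a)$, where $g\in D^\C$ and
$a=(a_i)_{i\in\I}$ with $a_i\in\Pi_s^{s,i}$, and
\[
(s,g,a)\to_i(t,h,b)\iff s\to_it\text{ and }g-a_i=h-b_i .
\]
This is an equivalence relation. In both cases $\pi$ is the first projection, the
letters are evaluated through $\pi$, and the value of $c$ is $g(c)$.

Let $\pi(w)=s$. The $i$-successors of $w$ project to $i$-successors of $s$. For
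each such successor $t$, the values of $c$ on the $i$-successors of $w$ in
$\pi^{-1}(t)$ form exactly the set $d+A_t^{s,i,c}$. Here $d=0$ in the first
construction and $d=g(c)-a_i(c)$ in the second, so $d$ does not depend on $t$. The
lemma now follows from \eqref{eq.sdr} by induction on $\phi$.
\end{proof}

Call an implication \emph{simple} if both sides are built from letters, $\top$,
$\bot$, $\land$, $\lor$ and diamonds. We regard $\ax{HALL}_k$ as two simple
implications. Simple implications and the \Sfive\ axioms are Sahlqvist formulas.
We use the standard theorem that a normal polyadic modal logic axiomatized by
Sahlqvist formulas is valid on its canonical frame
\cite[Theorems 4.42 and 5.91]{BRV}.

\begin{lemma}\label{lem.crit}
Let $2\le n\le m\le\omega$, and let $\Sigma$ be a set of simple \ML{m}
implications such that every $m$-frame validating $\Sigma$ is $n$-good. Then every
$\Sigma$-consistent set of \ML{n} formulas is satisfiable in an FO model, and
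every $(\Sigma+\Sfive)$-consistent set of \ML{n} formulas is satisfiable in an
epistemic FO model.
\end{lemma}

\begin{proof}
The set is satisfied in the canonical model of the system. The canonical frame
validates $\Sigma$, so it is $n$-good. In the second case it also validates the
\Sfive\ axioms, and so it is epistemic. Apply Lemma~\ref{lem.values}.
\end{proof}

\begin{remark}
The ternary frames of \cite{GW}, defined by the conditions corresponding to
\ax{SYM}, \ax{INCL} and \ax{ATEUC}, are $2$-good. Indeed, ``not $sR_i^ctu$'' is a
symmetric and transitive relation on the successors of $s$. If $t$ is in its
domain, let $A_t$ be the singleton of the class of $t$; otherwise let $A_t$
consist of two new elements. Then \eqref{eq.sdr} holds, which gives both
\eqref{eq.H} and representability. Conversely, every epistemic FO model induces an
epistemic ternary model with the same truths. So Lemma~\ref{lem.values} shows that
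the two semantics also agree in the S5 setting.
\end{remark}

\section{Completeness of \Sys{n}}\label{sec.comp}

We obtain axioms from linear inequalities, in the manner of Scott's cancellation
conditions \cite{Scott}. Consider an expression
\[
[\alpha_1]+\dots+[\alpha_a]\le[\beta_1]+\dots+[\beta_b],
\]
where the $\alpha_j$ and $\beta_l$ are disjunctions of letters, written by
juxtaposition. Think of $[\alpha]$ as the number of values taken on the accessible
$\alpha$-worlds. In \ML{n} the expression stands for all the simple implications
\[
\bigwedge_j\cnt{x_j}\alpha_j\to\bigvee_l\cnt{y_l+1}\beta_l
\qquad\Bigl(x_j,y_l\in\mathbb N,\ x_j\le n,\ y_l<n,\
\sum_jx_j>\sum_ly_l\Bigr).
\]
For finite $n$ there are finitely many of them. For $n\in\{2,3,4,\omega\}$ we
define the following normal system in \ML{n}.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\multicolumn{2}{c}{System \Sys{n}}\\
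\multicolumn{2}{l}{Axiom schemas for $2\le k\le n$, with $J$ ranging over subsets
of $\{1,\dots,k\}$}\\
$\ax{HALL}_k$&$\Dic(p_1,\dots,p_k)\leftrightarrow
\bigwedge_{J\ne\emptyset}\cnt{|J|}\,p_J$\\
$\ax{IE}_k$&$\sum_{|J|\text{ even}}[zp_J]\le\sum_{|J|\text{ odd}}[zp_J]$\\
\multicolumn{2}{l}{Further axiom schemas for $n=4$}\\
\ax{ING}&$[p]+[q]+[pqr]+[pqu]+[ru]\le[pq]+[pr]+[qr]+[pu]+[qu]$\\
\ax{CLAW}&$[pq]+[pr]+[qr]+2[u]\le[p]+[q]+[r]+[pu]+[qu]+[ru]$\\
\ax{ONE}&$[p]+[qr]+[qu]+[ru]\le[q]+[r]+[u]+[pu]+[pqr]$\\
\ax{THREE}&$[u]+[pq]+[pr]+[qr]+2[pqru]\le[pu]+[qu]+[ru]+3[pqr]$
\end{tabular}
\end{center}

The $\ax{IE}_k$ are the inclusion--exclusion inequalities, and \ax{ING} is
Ingleton's inequality \cite{Ingleton}. The characteristic axiom of Wang and Fan,
$\cnt1(p\land q)\land\cnt2(p\lor q)\to\cnt2p\lor\cnt2q$, comes from $\ax{IE}_2$ by
substituting $p\land q$ for $z$.

\begin{proposition}\label{prop.sound}
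The axioms of \Sys{n} are valid on all FO models.
\end{proposition}

\begin{proof}
Each value $d$ determines a classical valuation: a letter is true if $c$ has value
$d$ at some accessible world satisfying it. Summing over $d$, it suffices to check
each inequality when $[\alpha]\in\{0,1\}$ is the truth value of $\alpha$.

For $\ax{IE}_k$, the right side exceeds the left by $1$ if $z$ is false and all
$p_j$ are true, and the sides are equal otherwise. For \ax{ING}, the right side is
$5$ if $p$ and $q$ are both true; otherwise the inequality reduces to
$[ru]\le[r]+[u]$. The inequality \ax{ONE} reduces to $[p]+[qr]\le[q]+[r]+[pqr]$ if
$u$ is true, and to $[qr]\le[pqr]$ if $u$ is false. Finally, if $j=0,1,2,3$ of the
letters $p,q,r$ are true, then $e=[pq]+[pr]+[qr]$ is $0,2,3,3$ respectively.
According as $u$ is true or false, \ax{CLAW} says $e\le j+1$ or $e\le2j$, and
\ax{THREE} says $e\le3\min(j,1)$ or $e\le j+\min(j,1)$. All of these hold.
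\end{proof}

For the rest of the section, fix an $n$-frame validating \Sys{n}, a rank function
$\rho$ of this frame, and a finite set $T$ of successors of rank less than $n$. By
the form of the axioms, $\rho$ satisfies each inequality of the system, with
subsets of $T$ for the letters and union for juxtaposition, \emph{provided that
every rank on the right is less than $n$}. We must represent $\rho$ on $T$. For
$n=\omega$ this is the classical characterization of Boolean polymatroids
\cite{Helgason}, whose short proof we recall.

\begin{proposition}\label{prop.omega}
If $n=\omega$, then $\rho$ is $\omega$-representable on $T$.
\end{proposition}

\begin{proof}
By $\ax{IE}_2$, all subsets of $T$ have finite rank. Let
$g(Z)=\rho(T)-\rho(T\setminus Z)$ and define $w$ by
$g(Z)=\sum_{Y\subseteq Z}w(Y)$. Then $w(\emptyset)=0$, and for $Y\ne\emptyset$
M\"obius inversion gives
\[
w(Y)=-\sum_{J\subseteq Y}(-1)^{|J|}\rho((T\setminus Y)\cup J).
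\]
This is non-negative, by monotonicity if $|Y|=1$ and by $\ax{IE}_{|Y|}$ otherwise.
For each $Y$ take $w(Y)$ elements and put them in exactly the sets $A_t$ with
$t\in Y$. Then $|A_X|=g(T)-g(T\setminus X)=\rho(X)$.
\end{proof}

Now let $n\le4$. For $x,y,z\subseteq T$ the submodular law
\[
\rho(z)+\rho(zxy)\le\rho(zx)+\rho(zy)
\]
holds without proviso, because it follows from monotonicity when a rank on the
right is $n$. Write $x\le y$ if $\rho(xy)=\rho(y)$. By submodularity, $x\le y$
implies $\rho(xyz)=\rho(yz)$ for all $z$. Hence $\le$ is a preorder in which union
is a least upper bound. Identify $x$ and $y$ when $x\le y\le x$. This gives a
finite join-semilattice on which $\rho$ is strictly increasing. Call an element
\emph{small} if its rank is less than $n$. Small elements of rank $1$, $2$, $3$
are called \emph{points}, \emph{lines}, \emph{planes}.

It suffices to find sets $B_x$ for the small elements, with
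$B_\emptyset=\emptyset$, such that
\begin{equation}\label{eq.pair}
\min(n,|B_x\cup B_y|)=\rho(xy)\quad\text{for all small }x,y.
\end{equation}
Indeed, \eqref{eq.pair} gives $|B_x|=\rho(x)$, and $B_x\subseteq B_y$ iff
$x\le y$. So $B_{xy}=B_x\cup B_y$ whenever $xy$ is small. Put $A_t=B_{\{t\}}$.
Adding the members of $X\subseteq T$ one at a time, we see that the rank and the
size of the union stay equal until both reach $n$.

\begin{proposition}\label{prop.three}
If $n\in\{2,3\}$, then $\rho$ is $n$-representable on $T$.
\end{proposition}

\begin{proof}
Let $B_x=\{x\}$ for each point $x$. This settles $n=2$. For $n=3$, no line
contains three points, as $\ax{IE}_3$ with $z=\emptyset$ would give $6\le5$. For a
line $y$ let $B_y$ be the set of its points, filled up to size $2$ with elements
used nowhere else. Two different points on a line have that line as their join, so
different lines receive different sets. Now \eqref{eq.pair} is immediate.
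\end{proof}

Let $n=4$. Call points and lines \emph{thin}. Thin elements $x,y$ \emph{meet} if
$\rho(xy)<\rho(x)+\rho(y)$. So a point meets only itself and the lines through it,
and two different lines meet iff they lie in a plane. For different thin $x,y$,
the rank $\rho(xy)$ is $\rho(x)+\rho(y)-1$ if they meet, and $\rho(x)+\rho(y)$ if
they do not. A \emph{triangle} consists of three different lines in one plane, its
\emph{sides}.

\begin{fact}\label{fact.geo}
\begin{enumerate}
\item[(a)] A thin element which is not a side of a given triangle meets either
none or exactly two of its sides.
\item[(b)] No line meets three thin elements no two of which meet.
\item[(c)] Let $p,q$ be different lines which meet. If thin elements $r,u$ meet
both $p$ and $q$, and neither is a line of the plane $pq$, then $r$ meets $u$.
\item[(d)] If $p,q$ are different lines in a plane, then every point of this plane
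lies on $p$ or on $q$.
\end{enumerate}
\end{fact}

\begin{proof}
In each application below, all ranks on the right are at most $3$.

(a) Let $p,q,r$ be the sides and let $u$ be the other element, of rank $d$. If $u$
meets only $p$, then \ax{ONE} gives $2d+9\le2d+8$. Suppose $u$ meets all three
sides. If $u$ is a line of their plane, $\ax{IE}_4$ with $z=\emptyset$ gives
$21\le20$. Otherwise $\rho(pqru)=d+2$, and \ax{THREE} gives $3d+13\le3d+12$.

(b) Let $u$ be the line and $p,q,r$ the three elements, with ranks summing to $e$.
Then \ax{CLAW} gives $2e+4\le2e+3$.

(c) We have $\rho(pr)=\rho(qr)=\rho(r)+1$ and $\rho(pqr)=\rho(r)+2$, and likewise
for $u$. Then \ax{ING} gives $\rho(ru)\le\rho(r)+\rho(u)-1$.

(d) Otherwise $\ax{IE}_3$ with $z=\emptyset$, applied to $p$, $q$ and the point,
gives $9\le8$.
\end{proof}

We recover the values as certain cliques, following the way a graph is recovered
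from its line graph \cite{Krausz,Beineke}. A \emph{star} is a maximal set of
pairwise meeting thin elements which contains no triangle.

\begin{lemma}\label{lem.star}
Each point lies in exactly one star, and each line in one or two. Two different
thin elements which meet lie in exactly one common star.
\end{lemma}

\begin{proof}
By finiteness, every pairwise meeting set without a triangle extends to a star.

Let $x$ be a point. Any two lines through $x$ meet, by submodularity, and no three
of them form a triangle, by Fact~\ref{fact.geo}(a). So $x$ together with the lines
through it is the only star containing $x$.

Let $p,q$ be different lines which meet. Let $\sigma$ consist of $p$, $q$ and all
thin elements which meet both and are not lines of the plane $pq$. Every star
containing $p$ and $q$ is included in $\sigma$. The members of $\sigma$ meet
pairwise by (c). If $\sigma$ contained a triangle, then by (a) it would be equal
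to that triangle, contrary to its definition. So $\sigma$ is the only star
containing $p$ and $q$.

Suppose finally that a line $\ell$ lies in three stars. By maximality, each of
them has a member other than $\ell$. Choose such members $x,y,z$; they are
different by the uniqueness just proved. If two of them meet, they form a triangle
with $\ell$, since otherwise they would lie with $\ell$ in a single star. By (b)
we may assume that $x$ meets $y$, so $\ell,x,y$ is a triangle. By (a), $z$ meets
exactly one of $x,y$, say $x$. Then $\ell,x,z$ is a triangle. So $z$ and $y$ are
both lines of the plane $\ell x$ and therefore meet, a contradiction.
\end{proof}

\begin{proposition}\label{prop.four}
If $n=4$, then $\rho$ is $4$-representable on $T$.
\end{proposition}

\begin{proof}
For thin $x$ let $B_x$ be the set of stars containing $x$, with one new element
added if $x$ is a line lying in only one star. By Lemma~\ref{lem.star},
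\eqref{eq.pair} holds for thin elements. It remains to give each plane $P$ a
three-element set $B_P$ such that
\begin{equation}\label{eq.plane}
z\le P\iff B_z\subseteq B_P
\end{equation}
for all small $z$, as this is just \eqref{eq.pair} for the pair $z,P$. We first
arrange \eqref{eq.plane} for thin $z$.

Suppose $P$ is not a join of two thin elements. Then the elements strictly below
$P$ are closed under joins, so there is a largest one, $x$. Obtain $B_P$ by
filling up $B_x$ with new elements, of which there is at least one. For thin $z$,
both sides of \eqref{eq.plane} are equivalent to $z\le x$.

Otherwise fix a line $x$ and a thin $y$ with $P=xy$, and let $B_P=B_x\cup B_y$.
Let $z$ be thin and different from $x$ and $y$. There are four cases.
\begin{itemize}
\item \emph{$y$ is a line and $z$ a point.} Then \eqref{eq.plane} follows from
Fact~\ref{fact.geo}(d).
\item \emph{$y$ and $z$ are lines.} Then $z\le P$ iff $x,y,z$ is a triangle, iff
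$z$ meets $x$ and $y$ but is not in their common star. This says that $B_z$
intersects $B_x$ and $B_y$ and omits their common element. As $B_z$ is a
two-element set different from both, this is equivalent to $B_z\subseteq B_P$.
\item \emph{$y$ is a point and $z$ a line.} The point $y$ is not on $x$, so
$B_z\subseteq B_P$ iff $z$ meets $x$ and passes through $y$. If $z\le P$, this
holds by (d). Conversely, if it holds, then $xz$ is a plane containing $x$ and
$y$, so $xz=P$.
\item \emph{$y$ and $z$ are points.} The line $yz$ differs from $x$, and
$B_{yz}=B_y\cup B_z$. Replacing $z$ by $yz$ changes neither side of
\eqref{eq.plane}, so the previous case applies.
\end{itemize}
Finally, suppose $B_Q\subseteq B_P$ for different planes $Q$ and $P$. Then $B_Q$
has no element created for $Q$ alone, so $Q$ is a join of two thin elements. Both
lie below $P$ by what we have shown. Hence $Q=P$, a contradiction.
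\end{proof}

By Propositions \ref{prop.omega}, \ref{prop.three} and \ref{prop.four}, every
frame for \Sys{n} is $n$-good. Proposition~\ref{prop.sound} and
Lemma~\ref{lem.crit} now give our first main result.

\begin{theorem}[Completeness]\label{thm.comp}
Let $n\in\{2,3,4,\omega\}$. Then \Sys{n} is sound and strongly complete for \ML{n}
over all FO models, and $\Sys{n}+\Sfive$ is sound and strongly complete over
epistemic FO models. For $n\le4$ both systems are finite.
\end{theorem}

\begin{remark}
The proofs used only \eqref{eq.H} and the inequalities for $\rho$. The frame
induced by an FO model satisfies these conditions. By Lemma~\ref{lem.values}, they
therefore define a semantics without values which has the same consequence
relation as the FO semantics.
\end{remark}

\section{Failure of finite axiomatizability from arity five}\label{sec.five}

At arity five we can see when two triples of values share two elements, but we
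cannot tell whether they share one element or none. A value can then be carried
unnoticed along a long chain of triples. We first describe in general the kind of
configuration which defeats all small axioms, since we shall need it twice.

\begin{definition}
Let $2\le n\le m<\omega$. An \emph{$(n,m,K)$-obstruction} consists of a finite set
$T$ and finitely many families $(A_t^h)_{t\in T_h}$ of non-empty finite sets,
called \emph{patches}, with $T_h\subseteq T$, such that:
\begin{enumerate}
\item[(O1)] every subset of $T$ of size at most $K$ is included in some $T_h$;
\item[(O2)] $\min(m,|A_X^h|)=\min(m,|A_X^{h'}|)$ whenever
$X\subseteq T_h\cap T_{h'}$;
\item[(O3)] no family $(A_t)_{t\in T}$ satisfies
$\min(n,|A_X|)=\min(n,|A_X^h|)$ for all $h$ and all $X\subseteq T_h$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem.obs}
Suppose that $(n,m,K)$-obstructions exist for all $K$. Let $v\ge1$, and let
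$\Sigma$ be the set of all \ML{m} formulas with at most $v$ letters which are
valid on epistemic FO models. Then some \ML{n} formula is valid on all FO models
but is not provable in the normal system $\Sigma$.
\end{lemma}

\begin{proof}
Take an obstruction with $K=m^22^{vm}$. Define an $m$-frame $\F$ on $T$ as
follows, in the same way for all $s,i,c$: let $sR_i^ct_1\dots t_k$ iff
$A_{t_1}^h,\dots,A_{t_k}^h$ have distinct representatives, where $T_h$ contains
$t_1,\dots,t_k$. Such an $h$ exists by (O1), and its choice is irrelevant by (O2)
and Hall's theorem. The relations $\to_i$ are universal.

We show that $\F$ validates $\Sigma$. Fix a valuation of $v$ letters, and call the
set of those true at a world its \emph{colour}. For each sequence of at most $m$
colours realized by an $R_i^c$-tuple, select one such tuple. At most $K$ worlds
are selected, so they lie in some $T_h$. Let $\M$ have the worlds $(t,a)$ with
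$t\in T_h$ and $a\in A_t^h$, and universal relations. At $(t,a)$ the letters are
evaluated as at $t$, and every constant has the value $a$. A sequence of at most
$m$ colours is realized by an $R_i^c$-tuple iff it is realized in $\M$ by worlds
with pairwise different values. In particular the same colours occur in both
models. By induction, an \ML{m} formula in the $v$ letters has the same truth
value at all worlds of a given colour, in either model. Since $\M$ is an epistemic
FO model, $\F$ validates $\Sigma$, and hence every theorem of $\Sigma$.

Now take a letter $p_t$ for each $t\in T$ and fix $i,c$. Let $\delta$ be the
conjunction, over all $h$ and $X\subseteq T_h$, of
\[
\cnt kp_X\land\neg\cnt{k+1}p_X,\qquad k=\min(n,|A_X^h|),
\]
where the second conjunct is omitted if $k=n$. Under $V(p_t)=\{t\}$ the formula
$\delta$ is true in $\F$, so $\neg\delta$ is not provable. If $\delta$ held at a
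world of an FO model, the sets of values of $c$ on the accessible $p_t$-worlds
would violate (O3). So $\neg\delta$ is valid.
\end{proof}

The next construction uses a closed chain of triangles. Such chains also appear in
the work of Naimi and Shaw \cite{NS} on induced subgraphs of Johnson graphs, which
concerns sets of equal size differing in one element.

\begin{proposition}\label{prop.five}
For $5\le n<\omega$ and every $K$ there is an $(n,n,K)$-obstruction.
\end{proposition}

\begin{proof}
First let $n=5$. We may assume $K\ge5$. Put $L=3K+5$, and let $T$ be the set of
\emph{edges} $\{j,j'\}\subseteq\{0,\dots,L+1\}$ with $1\le|j-j'|\le2$. Write
$\bar e$ for the two-element image of an edge $e$ in $\mathbb Z/L\mathbb Z$. For
$3\le h\le L-2$ let $T_h$ consist of the edges with both ends below $h$ or both
ends above $h$. With two new elements $x,y$, define
\[
A_e^h=\begin{cases}\bar e\cup\{x\}&\text{if $e$ is below $h$,}\\
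\bar e\cup\{y\}&\text{if $e$ is above $h$.}\end{cases}
\]
There are $3K+1$ patches and each edge is missing from at most three, so (O1)
holds.

For (O2), let $X\subseteq T_h\cap T_{h'}$. If $\bigcup_{e\in X}\bar e$ has at
least four elements, both unions have at least five. Otherwise
$\bar e\cap\bar e'\ne\emptyset$ for all $e,e'\in X$. If $e$ and $e'$ share an end,
they are on the same side in both patches. If they do not, one has an end in
$\{0,1\}$ and the other has an end in $\{L,L+1\}$, so they are on opposite sides
in both patches. Hence $A_X^h$ and $A_X^{h'}$ contain equally many of $x,y$, and
have the same size.

For (O3), suppose that $(A_e)_{e\in T}$ is a family as described there. Its
members have three elements. Call two three-element sets \emph{close} if their
union has at most four elements. For edges in a common patch, closeness is the
same in the family as in the patch. Recall that any five edges lie in a common
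patch.

For $0\le j\le L-1$, the three edges inside $\{j,j+1,j+2\}$ have pairwise
different sets with a union of size four. So these sets have the form
\[
\{z_j,\alpha,\beta\},\qquad\{z_j,\alpha,\gamma\},\qquad\{z_j,\beta,\gamma\},
\]
where $z_j$ is their only common element. For any three-element set $E$:
\begin{enumerate}
\item[(i)] if $E$ is close to exactly two of them, then $z_j\in E$, since
otherwise $E=\{\alpha,\beta,\gamma\}$, which is close to all three;
\item[(ii)] if $E$ is close to exactly one of them, then $z_j\notin E$, since a
set containing $z_j$ and one of $\alpha,\beta,\gamma$ is close to at least two.
\end{enumerate}
Let $j\le L-2$. The five edges inside $\{j,\dots,j+3\}$ are on one side of any
patch containing them. Hence (i) applies to the sets of the edges $\{j+1,j+3\}$
and $\{j+2,j+3\}$. The set of $\{j+1,j+2\}$ contains $z_j$ as well, so
$z_{j+1}=z_j$. Consequently $z_0=z_{L-1}\in A_{\{L,L+1\}}$.

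However, in every patch the edge $\{L,L+1\}$ has the set $\{0,1,y\}$, while the
edges inside $\{0,1,2\}$ have the sets $\{0,1,x\}$, $\{0,2,x\}$, $\{1,2,x\}$. By
(ii), $z_0\notin A_{\{L,L+1\}}$, a contradiction.

For $n>5$, add a fixed set $Z$ of $n-5$ new elements to all the sets above, and
add to every patch a new index $*$ with $A_*^h=Z$. Conditions (O1) and (O2)
persist. A family as in (O3) would satisfy $|A_*|=n-5$ and
$|A_e\cup A_*|=|A_e|=n-2$. Then $A_*\subseteq A_e$ for all $e$, and the sets
$A_e\setminus A_*$ would contradict the case $n=5$.
\end{proof}

Combining Lemma~\ref{lem.obs}, Proposition~\ref{prop.five} and
Theorem~\ref{thm.comp}, we can answer the first question.

\begin{theorem}[Threshold]\label{thm.five}
Let $2\le n<\omega$, and consider either all FO models or the epistemic ones. The
valid \ML{n} formulas are the theorems of a finite normal system in \ML{n} if and
only if $n\le4$. If $n\ge5$, every sound and complete normal system in \ML{n} has
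axioms with arbitrarily many proposition letters.
\end{theorem}

\begin{remark}
The negative part needs only one agent and one constant. The formula $\neg\delta$
uses only the unary operators $\cnt k$, and the argument allows any rule that
preserves validity on a frame. So taking the unary counting operators as primitive
does not help.
\end{remark}

\section{Extended languages with auxiliary diamonds}\label{sec.ext}

The hidden value in Proposition~\ref{prop.five} becomes visible if we can count a
little further. For finite $n$, let $a(n)$ be the least $m\ge n$ such that some
finite sound normal system in \ML{m} proves every valid \ML{n} formula. There is
one version of $a(n)$ for all FO models and one for epistemic FO models. Our
bounds apply to both, and show in particular that $a(n)$ exists.

\subsection{A finite system}

Fix a finite $m$. Call a function $g$ from the subsets of $\{1,\dots,k\}$ to
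$\{0,\dots,m\}$ \emph{possible} if there are sets $A_1,\dots,A_k$ with
$g(J)=\min(m,|A_J|)$ for all $J$. This is decidable, because each set may be cut
down to at most $m$ elements. Let $\ax{TAB}_k$ be the finite set of simple
implications
\[
\bigwedge_J\cnt{g(J)}\,p_J\to\bigvee_{J:\,g(J)<m}\cnt{g(J)+1}\,p_J
\qquad(g\text{ not possible}).
\]
They are valid on all FO models. If an $m$-frame validates them and the \ax{HALL}
axioms, then its rank functions are $m$-representable on all sets of at most $k$
successors. Lemma~\ref{lem.crit} with $m=n$ immediately gives the following.

\begin{proposition}\label{prop.tab}
For finite $n$, the axioms $\ax{HALL}_k$ ($k\le n$) and $\ax{TAB}_k$ ($k<\omega$)
in \ML{n} form a decidable set of Sahlqvist formulas which is sound and strongly
complete over all FO models. With \Sfive\ added, the same holds over epistemic FO
models.
\end{proposition}

We show that one value of $k$ suffices when $m$ is larger. In a family
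$(A_t)_{t\in U}$, the \emph{type} of an element of the union is the set of indices
of the sets containing it. The next lemma is a version of a fact about exact
inclusion--exclusion due to Kahn, Linial and Samorodnitsky \cite{KLS}.

\begin{lemma}\label{lem.unique}
Let $r\ge1$ and $d=\lfloor\log_2r\rfloor+2$. Suppose two families of sets of size
at most $r$, indexed by a finite set $U$, agree on the size of each union of at
most $d$ members. Then they have the same number of elements of each type.
\end{lemma}

\begin{proof}
Let $\nu(Y)$ be the difference between the numbers of elements of type $Y$.
Suppose that, for some $t$, the set
$\mathcal Y=\{Y:t\in Y,\ \nu(Y)\ne0\}$ is non-empty. It has at most $2r$ members.
While more than one remains, choose an index on which the remaining members do not
all agree, and keep a smallest of the two resulting classes. After at most
$\lfloor\log_22r\rfloor=d-1$ steps a single member $Y_0$ remains. Count the
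elements of $A_t$ whose type agrees with $Y_0$ on the chosen indices. The two
counts differ by $\nu(Y_0)\ne0$. But each count involves at most $d$ sets, so by
inclusion--exclusion they are equal, a contradiction.
\end{proof}

\begin{proposition}\label{prop.upper}
Let $2\le n<\omega$, $r=n-1$ and $m=r(\lfloor\log_2r\rfloor+2)$. The finite normal
system in \ML{m} with the axioms $\ax{HALL}_k$ ($k\le m$) and $\ax{TAB}_{2r+1}$ is
sound, and is strongly complete for \ML{n}, over all FO models. With \Sfive\
added, the same holds over epistemic FO models.
\end{proposition}

\begin{proof}
Let $\rho$ be a rank function of a frame for the system, and let $T$ be a finite
set of successors of rank at most $r$. By Lemma~\ref{lem.crit}, it suffices to
$n$-represent $\rho$ on $T$.

Every $U\subseteq T$ with $|U|\le2r+1$ has an $m$-representation. As $r<m$, its
sets have at most $r$ elements. The union of at most $\lfloor\log_2r\rfloor+2$ of
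them has at most $m$ elements, so its size is given exactly by $\rho$. By
Lemma~\ref{lem.unique}, the number $\mu_U(Y)$ of elements of each non-empty type
$Y\subseteq U$ is independent of the representation. In particular, for
$U\subseteq U'$ we may compute $\mu_U$ in any representation on $U'$. Call $Y$ a
\emph{$U$-type} if $\mu_U(Y)>0$.

Fix $t\in T$. Starting from $U=\{t\}$, add single indices to $U$ for as long as
one can increase the number of $U$-types containing $t$ in this way. That number
starts at $1$ and never exceeds $r$. So we stop at a set $U_t$ with $|U_t|\le r$.
For each $u\in T$, every $U_t$-type $Y\ni t$ now extends to exactly one
$(U_t\cup\{u\})$-type. Let $\widehat Y\subseteq T$ be the union of these
extensions. Put $w_t(\widehat Y)=\mu_{U_t}(Y)$, and $w_t(Z)=0$ for all other sets
$Z\subseteq T$ containing $t$. Then:
\begin{quote}
$(*)$ If $U_t\subseteq U$ and $|U|\le2r+1$, the map $Z\mapsto Z\cap U$ is a
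bijection from $\{Z:w_t(Z)>0\}$ onto the $U$-types containing $t$, and
$\mu_U(Z\cap U)=w_t(Z)$.
\end{quote}
Indeed, in a representation on $U$, the $U_t$-type of an element of $A_t$
determines its membership in each other set, in the way recorded by $\widehat Y$.

We claim that $w_t(Z)=w_u(Z)$ whenever $t,u\in Z$. By symmetry we may assume
$w_t(Z)>0$. For any $v\in T$, the set $U=U_t\cup U_u\cup\{v\}$ has at most $2r+1$
elements. By $(*)$ for $t$ and then for $u$, there is $Z'$ with
$Z'\cap U=Z\cap U$ and $w_u(Z')=w_t(Z)$. This $Z'$ is determined by $Z\cap U_u$,
so it does not depend on $v$. As $v$ was arbitrary, $Z'=Z$, which proves the
claim.

For each non-empty $Z\subseteq T$, let $w(Z)$ be this common value, and take
$w(Z)$ elements of type $Z$. This defines a family $(A_t)_{t\in T}$. Let
$|X|\le n$ and $t\in X$. Then $|U_t\cup X|\le2r$, and $(*)$ shows that the
subfamily indexed by $X$ has $\mu_X(Y)$ elements of each type $Y\ni t$. Since
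$t\in X$ was arbitrary, $\min(m,|A_X|)=\rho(X)$ whenever $|X|\le n$. For a general
$X$, each of $\min(n,|A_X|)$ and $\min(n,\rho(X))$ is the maximum of its values on
the subsets of $X$ of size at most $n$. Hence they are equal.
\end{proof}

\subsection{The matching lower bound}

The logarithmic factor in Proposition~\ref{prop.upper} cannot be removed by a
better choice of axioms. We build a long chain which has two states. Any $k$ sets
from the middle of the chain look the same in both states, where $k$ is
logarithmic in the size of the sets. Yet intersections of three sets prevent the
chain from passing from one state to the other.

\begin{proposition}\label{prop.lower}
Let $k\ge3$, $Q\ge8^k$ and $12Q<n\le m=(k+1)Q$. Then for every $K$ there is an
$(n,m,K)$-obstruction.
\end{proposition}

\begin{proof}
Let $\ell=\operatorname{lcm}(1,\dots,k)$. It is well known that $\ell\le4^k$; see
\cite{Hanson} for the stronger bound $3^k$. For $1\le a\le k$ the number
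\[
w_a=\frac{\ell}{a\binom ka}=\ell\int_0^1x^{a-1}(1-x)^{k-a}\,dx
=\sum_{j=0}^{k-a}(-1)^j\binom{k-a}{j}\frac{\ell}{a+j}
\]
is a positive integer, as observed by Nair \cite{Nair}.

\emph{Two families.} Take an even $L\ge\max(6,K+2)$. Let
$\Lambda=\{0,\dots,L\}\times\{1,\dots,k\}$, and call $\{j\}\times\{1,\dots,k\}$
\emph{block $j$}. A \emph{link of parity $\varepsilon$} between blocks $j$ and
$j+1$ consists of $w_a$ new elements of type
$(\{j\}\times U)\cup(\{j+1\}\times U')$, for every $1\le a\le k$ with
$a\equiv\varepsilon\pmod2$ and every pair $U,U'$ of $a$-element subsets of
$\{1,\dots,k\}$. For $\varepsilon\in\{0,1\}$, let
$(B_\lambda^\varepsilon)_{\lambda\in\Lambda}$ be the family with one link of
parity $j+\varepsilon$ between blocks $j$ and $j+1$, for each $0\le j<L$. The two
families are built from disjoint stocks of elements.

To the sum of the sizes of the sets in either of its blocks, a link of parity
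$\varepsilon$ contributes
\[
M_\varepsilon=\sum_{1\le a\le k,\ a\equiv\varepsilon}a\,w_a\binom ka^2,
\qquad\text{so}\qquad M_0=\ell(2^{k-1}-1),\quad M_1=\ell\,2^{k-1}.
\]
In particular every set has at most $M_0+M_1\le8^k\le Q$ elements.

Let $Y\subseteq\Lambda$ with $1\le|Y|\le k$, and suppose that $Y$ is included
neither in block $0$ nor in block $L$. We claim that
\begin{equation}\label{eq.same}
\Bigl|\bigcap_{\lambda\in Y}B_\lambda^0\Bigr|=
\Bigl|\bigcap_{\lambda\in Y}B_\lambda^1\Bigr|.
\end{equation}
If $Y$ lies in one block, then in both families this block has one link of each
parity, and links are symmetric in their two ends. If $Y$ meets two blocks at
distance at least two, both intersections are empty. Otherwise $Y$ consists of
$b\ge1$ indices in one block and $b'\ge1$ in the next. Write
$(a)_b=a(a-1)\cdots(a-b+1)$. There are $\binom ka(a)_b/(k)_b$ subsets of size $a$
containing $b$ given indices. So the two sides of \eqref{eq.same} differ by
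\[
\pm\sum_{a=1}^k(-1)^aw_a\binom ka^2\frac{(a)_b(a)_{b'}}{(k)_b(k)_{b'}}
=\pm\frac{\ell}{(k)_b(k)_{b'}}\sum_{a=1}^k(-1)^a\binom ka f(a),
\qquad f(a)=\frac{(a)_b(a)_{b'}}{a}.
\]
Here $f$ is a polynomial of degree $b+b'-1<k$ with $f(0)=0$. Up to sign, the last
sum is its $k$th finite difference, which vanishes. This proves \eqref{eq.same}.

\emph{The patches.} For $0<h<L$, let $\Lambda_h$ be $\Lambda$ without block $h$.
Put $C_\lambda^h=B_\lambda^0$ in the blocks below $h$, and
$C_\lambda^h=B_\lambda^1$ in the blocks above $h$. Let
$Y\subseteq\Lambda_h\cap\Lambda_{h'}$ with $1\le|Y|\le k$. The intersections over
$Y$ have the same size in $C^h$ and $C^{h'}$. Indeed, both are empty if $Y$ meets
blocks at distance at least two. They are identical if $Y$ lies in block $0$ or in
block $L$. In the remaining case $Y$ lies on one side of $h$ and on one side of
$h'$, and \eqref{eq.same} applies. By inclusion--exclusion, $|C_Y^h|=|C_Y^{h'}|$.

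Let $T=\Lambda\times\{0,1\}$ and $T_h=\Lambda_h\times\{0,1\}$. Take pairwise
disjoint sets $Z_{\lambda,e}$ of $Q$ new elements each, and put
\[
A_{\lambda,e}^h=C_\lambda^h\cup Z_{\lambda,e}.
\]
Condition (O1) holds because $L-1>K$. For (O2), if $|X|>k$ then both unions have
at least $(k+1)Q=m$ elements. If $|X|\le k$, their sizes are $|C_Y^h|+Q|X|$ and
$|C_Y^{h'}|+Q|X|$, where $Y$ is the projection of $X$ to $\Lambda$, and these are
equal.

\emph{No global family.} Suppose that $(A_t)_{t\in T}$ is a family as in (O3). In
a patch, a union of at most six sets has at most $12Q<n$ elements, so the
corresponding union of the $A_t$ has exactly the same size. Put
$E_\lambda=A_{\lambda,0}\cap A_{\lambda,1}$. By inclusion--exclusion, an
intersection of one, two or three sets $E_\lambda$ has the same size as the
intersection of the corresponding sets $C_\lambda^h$, for any $h$ such that
$\Lambda_h$ contains their indices.

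For $x$ in the finite set $\bigcup_\lambda E_\lambda$, let $N_j(x)$ be the number
of indices $\lambda$ in block $j$ with $x\in E_\lambda$, and let
$N_{-1}=N_{L+1}=0$. Consider the sums
\[
\sum_xN_jN_{j'}\quad(|j-j'|\ge2),\qquad
\sum_xN_j\,(N_j-N_{j-1}-N_{j+1})^2,\qquad \sum_xN_j .
\]
Each expands into a linear combination of sizes of intersections of one to three
sets, and involves at most three blocks. So each can be computed in a family $C^h$
which contains these blocks. There the first two sums are zero, by the definition
of a link. Their terms are non-negative, so they vanish for every $x$. It follows
that each $x$ occurs in exactly two blocks $j$ and $j+1$, with
$N_j(x)=N_{j+1}(x)$. Hence
\[
\sum_{j=0}^L(-1)^j\sum_xN_j(x)=0 .
\]
On the other hand, $\sum_xN_j=M_0+M_1$ for $0<j<L$. The first link of $B^0$ has
parity $0$, and so does the last link of $B^1$, because $L$ is even. Therefore
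$\sum_xN_0=\sum_xN_L=M_0$. The alternating sum is thus
$2M_0-(M_0+M_1)=-\ell\ne0$, a contradiction.
\end{proof}

\begin{theorem}[Auxiliary arity]\label{thm.arity}
Over all FO models, and likewise over epistemic FO models, $a(n)=n$ if and only if
$n\le4$, and for every finite $n\ge2$,
\[
\tfrac1{50}\,n\log_2n\ \le\ a(n)\ \le\
(n-1)\bigl(\lfloor\log_2(n-1)\rfloor+2\bigr).
\]
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm.five}, and the upper bound is
Proposition~\ref{prop.upper}. For $n\le2^{50}$ the lower bound follows from
$a(n)\ge n$. For larger $n$, put $Q=\lfloor(n-1)/12\rfloor\ge n/13$ and
$k=\lfloor\log_8Q\rfloor$. Then $k+1>(\log_2n-4)/3\ge0.3\log_2n$. So $k\ge3$ and
\[
m=(k+1)Q\ \ge\ \tfrac1{50}\,n\log_2n\ \ge\ n .
\]
The axioms of a finite sound system use a bounded number of letters and are valid
on epistemic FO models. By Proposition~\ref{prop.lower} and Lemma~\ref{lem.obs},
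no such system with arities at most $m$ proves all valid \ML{n} formulas. Hence
$a(n)>m$.
\end{proof}

\section{Discussion and future work}\label{sec.disc}

The normal modal view of knowing value proposed by Gu and Wang extends to every
arity and to S5 models, but the finiteness of their axiomatization is special to
small numbers. Reasoning about narrowing a value down to at most three candidates
has a finite normal system in its own language. From four candidates on, there are
inconsistent configurations of unbounded size all of whose small parts are
consistent. Finitely many axioms about larger numbers of candidates can exclude
them, and numbers of order $n\log n$ are necessary and sufficient for this.

The following problems remain open.
\begin{itemize}
\item The exact values of $a(n)$. Our results give $6\le a(5)\le16$, and we have
not tried to optimize the constant $1/50$.
\item Other classes of frames, such as transitive ones. There the sets of
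successors of different worlds overlap without being equal, and
Lemma~\ref{lem.values} does not preserve the frame condition.
\item Counting with the distributed knowledge operators of \cite{BS}, but without
terms for values. We do not know for which arities that logic has a finite normal
system.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{Baltag} A.~Baltag, To know is to know the value of a variable, in:
\emph{Advances in Modal Logic} 11, College Publications, 2016.
\bibitem{BS} A.~Baltag and S.~Smets, The logic of data access and data exchanges,
arXiv:2606.31858, 2026.
\bibitem{Beineke} L.~W. Beineke, Characterizations of derived graphs,
\emph{J. Combin. Theory} 9 (1970), 129--135.
\bibitem{BRV} P.~Blackburn, M.~de Rijke and Y.~Venema, \emph{Modal Logic},
Cambridge University Press, 2001.
\bibitem{Ding} Y.~Ding, Axiomatization and complexity of modal logic with
knowing-what operator on model class K, arXiv:1609.07684, 2016.
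\bibitem{GW} T.~Gu and Y.~Wang, ``Knowing value'' logic as a normal modal logic,
in: \emph{Advances in Modal Logic} 11, College Publications, 2016, 362--381;
arXiv:1604.08709.
\bibitem{Hall} P.~Hall, On representatives of subsets, \emph{J. London Math. Soc.}
10 (1935), 26--30.
\bibitem{Hanson} D.~Hanson, On the product of the primes, \emph{Canad. Math.
Bull.} 15 (1972), 33--37.
\bibitem{Helgason} T.~Helgason, Aspects of the theory of hypermatroids, in:
\emph{Hypergraph Seminar}, Lecture Notes in Math. 411, Springer, 1974, 191--214.
\bibitem{Ingleton} A.~W. Ingleton, Representation of matroids, in:
\emph{Combinatorial Mathematics and its Applications}, Academic Press, 1971,
149--167.
\bibitem{KLS} J.~Kahn, N.~Linial and A.~Samorodnitsky, Inclusion--exclusion: exact
and approximate, \emph{Combinatorica} 16 (1996), 465--477.
\bibitem{Krausz} J.~Krausz, D\'emonstration nouvelle d'une th\'eor\`eme de Whitney
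sur les r\'eseaux, \emph{Mat. Fiz. Lapok} 50 (1943), 75--85.
\bibitem{Matus} F.~Mat\'u\v{s}, Excluded minors of Boolean polymatroids,
\emph{Discrete Math.} 253 (2002), 317--321.
\bibitem{NS} R.~Naimi and J.~Shaw, Induced subgraphs of Johnson graphs,
arXiv:1008.0595, 2010.
\bibitem{Nair} M.~Nair, On Chebyshev-type inequalities for primes, \emph{Amer.
Math. Monthly} 89 (1982), 126--129.
\bibitem{OW} J.~Oxley and G.~Whittle, Some excluded-minor theorems for a class of
polymatroids, \emph{Combinatorica} 13 (1993), 467--476.
\bibitem{Plaza} J.~Plaza, Logics of public communications, in: \emph{Proc. 4th
International Symposium on Methodologies for Intelligent Systems}, 1989, 201--216.
\bibitem{Scott} D.~Scott, Measurement structures and linear inequalities,
\emph{J. Math. Psych.} 1 (1964), 233--247.
\bibitem{HWang} H.~Wang, Knowing-value logic with successor arithmetic,
arXiv:2606.31891, 2026.
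\bibitem{WF13} Y.~Wang and J.~Fan, Knowing that, knowing what, and public
communication: public announcement logic with Kv operators, in: \emph{Proc. IJCAI
2013}, 1147--1154.
\bibitem{WF14} Y.~Wang and J.~Fan, Conditionally knowing what, in: \emph{Advances
in Modal Logic} 10, College Publications, 2014.
\end{thebibliography}

\end{document}
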